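# Stochastic Integration Rules with Few New Points per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The spherical-radial rules of Genz and Monahan compute $f(0)$ once and compute all other integrand values again for each sample. We ask how much more can be computed once, for unbiased linear rules of fixed degree $2n+1$ with real weights. The integration density on $\mathbb R^m$ is spherically symmetric and has finite moments of order $2n+1$. With a suitable table of $O(m^n)$ stored values and large $m$, exactly $n+3$ new values per sample are needed. With $T\ge Cm^n$ stored values and a fixed number $k\ge 2n+3$ of new values, the least worst-case standard deviation, relative to a weighted uniform norm, has order $\log(2+m^{2n}/T)$. With a table of polynomial size, $T/m^n\to\infty$, and $m^\alpha$ new values, the least expected condition number tends to $1+2\lceil n/\alpha\rceil$, provided that $0<\alpha<n$ and $n/\alpha$ is not an integer.

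**Key Words:** Monte Carlo, multiple integrals, null rules, control variates, lower bounds.

**AMS Subject Classifications:** 65C05, 65D30, 65D32.

## 1 Introduction

Many statistical calculations lead to integrals

$$I(f)=\int_{\mathbb R^m}w(|x|)f(x)\,dx,$$

where $w(|x|)$ is a Normal or Student-t density and $f$ is close to a polynomial. A stochastic rule of degree $2n+1$ is a random integration formula that is unbiased and is exact, in every sample, for the space $\mathcal P$ of polynomials of degree at most $2n+1$. Independent samples give both an estimate and a standard error. Rules of this kind were studied by Ermakov and Zolotukhin (1960), Haber (1969) and Siegel and O'Brien (1985), and were developed for $I(f)$ by Genz and Monahan (1998).

A useful standard error requires many samples. The Genz–Monahan rules of degrees three and five need $2m$ and $2(m+1)(m+2)$ new integrand values for each one. Their algorithms compute just one value, $f(0)$, before the sampling loop. *How much of a stochastic rule can be moved out of that loop, and at what price?*

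We fix $n\ge1$ and let $m\ge2$. We allow any probability density $w(|x|)$ with $I(|x|^{2n+1})<\infty$, including the Normal density and the Student-t densities with more than $2n+1$ degrees of freedom. We scale $x$ so that $I(|x|^{2n})=1$. The letters $C$ and $c$ denote positive constants depending only on $n$. Rules are identified with signed measures, and we use the norms

$$\|f\|=\sup_x\frac{|f(x)|}{\omega(x)},\qquad \|\nu\|=\int\omega\,d|\nu|,\qquad \omega(x)=1+|x|^{2n}.$$

A **$(T,k)$ rule** has the form

$$Q(f)=\sum_{a\in A}u_af(a)+\sum_{i=1}^kw_if(x_i).\tag{1}$$

The table $A$ is a fixed set of at most $T$ points, where $T\ge1$. The real weights $u_a,w_i$ and the new points $x_i$ are random and do not depend on $f$. We require $Q=I$ on $\mathcal P$ almost surely, and $EQ(f)=I(f)$ for every Borel $f$ with $\|f\|<\infty$. After merging terms, we may assume that the $x_i$ are distinct and outside $A$.

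The quality of a rule will be measured by

$$\Gamma(Q)=\sup_{\|f\|\le1}\sqrt{\operatorname{Var}Q(f)},\qquad 
\Lambda(Q)=\max_{0\le j\le n}\frac{E\int|x|^{2j}\,d|Q|}{I(|x|^{2j})}.$$

The standard deviation of one sample is at most $\Gamma(Q)\inf_{p\in\mathcal P}\|f-p\|$. The expected condition number $\Lambda$ measures cancellation, and equals one for a rule with positive weights. We write $\Gamma(T,k)$ and $\Lambda(T,k)$ for the infima over all $(T,k)$ rules.

Exactness for squares of polynomials forces $T+k\ge\binom{m+n}{n}$, so a bounded $k$ requires a table of order at least $m^n$. We prove three results.

* For large $m$ and $Cm^n\le T\le cm^{n+1}$, a $(T,k)$ rule exists if and only if $k\ge n+3$ (Theorem 2).
* For fixed $k\ge2n+3$ and all $T\ge Cm^n$, the order of $\Gamma(T,k)$ is $\log(2+m^{2n}/T)$ (Theorems 1 and 3).
* Let $m\to\infty$, with $T/m^n\to\infty$ and $\log T=m^{o(1)}$. If $k=m^{\alpha+o(1)}$, where $0<\alpha<n$ and $n/\alpha$ is not an integer, then $\Lambda(T,k)\to1+2\lceil n/\alpha\rceil$ (Theorem 4).

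The usual way to obtain cheap exact samples is to fit a polynomial and use it as a control variate. Nakatsukasa (2018) and Migliorati and Nobile (2018) analyze rules based on such fits. Even with antithetic sampling, the fit needs order $m^{2n}$ values, the square of the size of our smallest tables. Deterministic rules with $O(m^n)$ points are known (see Novak and Ritter, 1999), but they are biased. Liu, Huang, Chen and Suykens (2020) combine Monte Carlo points with randomly weighted values at fixed symmetric points. Theorem 2 shows that, for large $m$, one new point and $O(m)$ fixed points cannot make every sample exact for cubics.

The closest precedent for the logarithm is in approximation theory. Brudnyi and Kalton (2000) proved that the Whitney constant for quadratic approximation on the Euclidean $m$-ball has order $\log m$. That constant compares distance from the quadratics with third differences along lines. Their use of entropy functions and repeated halving motivated our arguments. The lower bounds here must also allow noncollinear new points and arbitrary random weights on an arbitrary table.

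## 2 Stochastic Null Rules on Lines

A *null rule* (Lyness, 1965) is a finitely supported signed measure that annihilates $\mathcal P$. We call it a *line rule* if it has at most $2n+3$ points, all collinear. We will remove the bias of a deterministic rule by adding one random line rule.

A signed measure $\nu$ has *cost at most $a$* if

$$\nu=\int N_\theta\,\pi(d\theta),\qquad \int\|N_\theta\|\,\pi(d\theta)\le a,$$

with line rules $N_\theta$ and a positive measure $\pi$. Sampling $\theta$ in proportion to $\|N_\theta\|\pi(d\theta)$ and rescaling gives a random line rule $N$ with $EN=\nu$ and $\|N\|\le a$ in every sample. Costs are subadditive. Convolution with a measure of total variation at most $C$, supported in $|x|\le C$, multiplies a cost by at most a constant.

We need two kinds of measures with small cost. For a unit vector $z$, put $S_{t,z}=(\delta_{tz}+\delta_{-tz})/2$. Let $\lambda_0,\dots,\lambda_n$ be the Lagrange basis for the nodes $(j/n)^2$, $0\le j\le n$. Then

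$$N_{t,z}=S_{t,z}-\sum_{j=0}^n\lambda_j(t^2)S_{j/n,z}$$

is a line rule of norm at most $C(1+t^{2n})$. If a signed measure $\rho$ on $[0,\infty)$ annihilates $1,t^2,\dots,t^{2n}$, then $\int S_{t,z}\,d\rho=\int N_{t,z}\,d\rho$. Consequently

$$\operatorname{cost}(\nu)\le C\|\nu\|\tag{2}$$

for any even measure $\nu$ on a line through the origin that annihilates $\mathcal P$. By averaging over $z$, (2) also holds for spherically symmetric measures that annihilate $\mathcal P$.

For the second kind, choose $c_j=c_{-j}$ so that $\sum_{j=-n}^nc_jp(j/n)=p''(0)$ whenever $\deg p\le2n+1$. Put

$$D_v=\sum_{j=-n}^nc_j\delta_{jv/n}.$$

Convolution with $D_v$ acts on $\mathcal P$ as $\partial_v^2$. We claim that

$$\operatorname{cost}(D_{v+v'}+D_{v-v'}-2D_v-2D_{v'})\le C\qquad(|v|,|v'|\le1).\tag{3}$$

It suffices to write this measure as a finite sum of line rules when $v,v'$ are the coordinate vectors of $\mathbb R^2$. The general case then follows by applying the map $(s,t)\mapsto sv+tv'$.

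In the plane, the measure is a Laurent polynomial in $X=\delta_{(1/n,0)}$ and $Y=\delta_{(0,1/n)}$. It annihilates polynomials of degree $2n+1$, so this Laurent polynomial vanishes to order $r=2n+2$ at $(1,1)$. The measure is therefore a finite combination of translates of $(1-X)^i(1-Y)^{r-i}$. Each of these is a sum of line rules, by an identity of Kemperman (see Johnen and Scherer, 1977). With products denoting convolutions, it reads

$$\prod_{i=1}^r(\delta_0-\delta_{h_i})
=\sum_{\Theta\subset\{1,\dots,r\}}(-1)^{|\Theta|}\,\delta_{\sum_{i\in\Theta}h_i}\,\big(\delta_0-\delta_{-\sum_{i\in\Theta}h_i/i}\big)^r.$$

To check it, expand the right side as $\sum_{j=0}^r(-1)^j\binom rj\prod_i(\delta_0-\delta_{(1-j/i)h_i})$. Only the term $j=0$ survives. This proves (3).

We now connect the coordinate axes to the sphere through $L=\lceil\log_2m\rceil$ levels. At level $\ell$, divide the coordinates into consecutive blocks of size $2^\ell$, the last possibly shorter. Let $z_B$ be uniform on the unit sphere of the coordinate subspace of a block $B$, and define

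$$\Delta_\ell=\sum_{B\text{ at level }\ell}\frac{|B|}{m}\,ED_{z_B}.$$

Every $\Delta_\ell$ acts on $\mathcal P$ as the Laplacian divided by $m$.

A block that does not split at level $\ell-1$ contributes nothing to $\Delta_\ell-\Delta_{\ell-1}$. If $B$ splits into $B'$ and $B''$, write $z_B=v+v'$ accordingly. Then $v-v'$ has the same law as $z_B$. The direction $v/|v|$ is uniform and independent of $|v|$, and $E|v|^2=|B'|/|B|$. The corresponding statements hold for $v'$. Thus $B$ contributes $|B|/m$ times the expectation of

$$\tfrac12(D_{v+v'}+D_{v-v'}-2D_v-2D_{v'})+(D_v-|v|^2D_{v/|v|})+(D_{v'}-|v'|^2D_{v'/|v'|}).$$

By (2) and (3), $\Delta_\ell-\Delta_{\ell-1}$ has cost at most $C$.

Pizzetti's formula for spherical means shows that each measure

$$F_\ell=\sum_{j=0}^n\alpha_j\Delta_\ell^{*j},\qquad 
\alpha_j=\frac{m^jI(|x|^{2j})}{2^jj!\,m(m+2)\cdots(m+2j-2)}\le1,$$

agrees with $I$ on $\mathcal P$. These measures are even, have total variation at most $C$, and are supported in $|x|\le n$. The measure $F_0$ has at most $(2nm+1)^n$ points, and $F_L$ is spherically symmetric. Moreover,

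$$F_L-F_\ell=(\Delta_L-\Delta_\ell)*\sum_{j=1}^n\alpha_j\sum_{i=0}^{j-1}\Delta_L^{*i}*\Delta_\ell^{*(j-1-i)}.$$

Applying (2) to $I-F_L$ now gives

$$\operatorname{cost}(I-F_\ell)\le C(L-\ell+1).\tag{4}$$

Taking $\ell=0$ produces an unbiased rule $F_0+N$ with $2n+3$ new points. Choosing one term of a telescoping sum at random is a standard debiasing device (Rhee and Glynn, 2015).

A larger table lets us start at a higher level. Put $b=2^\ell$, and write $dF_\ell=\tau\sigma\,d\mu$, where $\mu$ is a probability measure, $\sigma=\pm1$ and $\tau\le C$. The support of $\mu$ lies in at most $(2m/b)^n$ subspaces of dimension at most $nb$. The even polynomials in $\mathcal P$ therefore form a subspace $V$ of $L^2(\mu)$ with

$$\dim V\le(2m/b)^n(nb+1)^{2n}\le C(mb)^n.$$

By Tchakaloff's theorem, the $L^2(\mu)$ norm on $V$ is reproduced by a positive measure on finitely many points of the support of $\mu$. Batson, Spielman and Srivastava (2012, Theorem 3.1) show that such a measure can be reweighted to a positive measure $\mu'$ with at most $4\dim V$ atoms and

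$$\|p\|_{L^2(\mu)}\le\|p\|_{L^2(\mu')}\le3\|p\|_{L^2(\mu)}\qquad(p\in V).$$

We store $f$ at these atoms and their negatives. Let $f_e$ be the even part of $f$, and let $p_f\in V$ be its least squares fit in $L^2(\mu')$. Since $\mu'$ has mass at most 9, we have $\|p_f\|_{L^2(\mu)}\le\|f_e\|_{L^2(\mu')}\le C\|f\|$.

Let $N$ be the random line rule supplied by (4), and let $y$ have law $\mu$. With equal probabilities, return

$$F_\ell(p_f)+2N(f)\qquad\text{or}\qquad F_\ell(p_f)+2\tau\sigma(y)\big(f_e(y)-p_f(y)\big).$$

Both expressions are exact on $\mathcal P$, and their average expectation is $I(f)$. The first term is not random, so the standard deviation is at most $C(L-\ell+1)\|f\|$. The table has at most $C_0(m2^\ell)^n$ points, for a constant $C_0$. Choose the largest $\ell\le L$ for which this bound is at most $T$. Then either $\ell=L$ or $2^{n(L-\ell)}\le Cm^{2n}/T$. This completes the proof of our first result.

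**Theorem 1** *For $T\ge Cm^n$,*

$$\Gamma(T,2n+3)\le C\log(2+m^{2n}/T).$$

*Moreover, there is a random line rule $N$, with $\|N\|\le C\log m$ in every sample, such that $F_0+N$ is a $((2nm+1)^n,\,2n+3)$ rule.*

## 3 Rules with the Fewest New Points

Fewer new points suffice on a line through a point where derivatives are stored. We first construct rules with $k=n+3$, and then exclude $k\le n+2$.

Put $d=2n+1$, and call $b_0=0,b_1=e_1,\dots,b_m=e_m$ the *vertices*. A *vertex rule* is a line rule whose line contains a vertex. Let $A$ consist of the points of $F_0$ and all points obtained from a vertex by adding integers from $\{0,\dots,d\}$ to at most $n-1$ coordinates. Then $|A|\le Cm^n$. For $p\in\mathcal P$, the values on $A$ determine all derivatives of order less than $n$ at every vertex.

For a vertex $b$ and a unit vector $v$, Hermite interpolation expresses $p(b+tv)$ through these derivatives and the values $p(b+jv)$, $1\le j\le n+2$. Write this formula as a measure $H_t$, whose coefficients are polynomials in $t$ of degree at most $d$. A vertex rule on this line satisfies

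$$\sum_iw_i\delta_{b+t_iv}=\sum_iw_i(\delta_{b+t_iv}-H_{t_i}).$$

Each term on the right is a null rule with at most $n+3$ points outside $A$. In the norm with weight $1+|x|^d$, this splitting increases the total norm by a factor depending only on $m$ and $n$. It is therefore enough to write $I-F_0$ as a mixture of vertex rules with integrable norms. We can then sample the mixture as in Section 2.

Radial Lagrange interpolation at the radii $1,\dots,d+1$ changes $\delta_x$ by a vertex rule of norm at most $C(1+|x|^d)$. This reduces $I$ to a finite combination of uniform measures on spheres.

For $y=(y_0,\dots,y_m)$ with $s=\sum_iy_i\ne0$, put

$$[y]=s^d\,\delta_{(y_1,\dots,y_m)/s}.$$

Its norm is bounded when $y$ is bounded. For $p\in\mathcal P$, the value $[y](p)$ is a form of degree $d$ in $y$. When only $y_i$ varies, the point carrying $[y]$ moves on a line through $b_i$. Hence Lagrange interpolation in $y_i$ at $1,\dots,d+1$ changes $[y]$ by a vertex rule.

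Start from $\delta_x=[(1-\sum x_i,x_1,\dots,x_m)]$, and interpolate successively in $y_0,\dots,y_m$. A sum $s$ vanishes only for $x$ in finitely many hyperplanes, and these have measure zero on the spheres. The number and norms of the vertex rules are bounded uniformly over the spheres. We have thus reduced $I$ to a finite combination $G$ of the measures $[y]$ with $y\in\{1,\dots,d+1\}^{m+1}$.

It remains to write the null rule $G-F_0$ as a finite sum of vertex rules. By linear duality, it suffices to show that any function $f$ annihilated by all vertex rules lies in $\mathcal P$. For such an $f$, the function $y\mapsto[y](f)$ agrees, on each coordinate line and away from $s=0$, with a polynomial of degree at most $d$. Tensor product interpolation shows that it equals a single polynomial on the positive orthant. Induction on the number of nonpositive coordinates extends this equality to all $y$ with $s\ne0$. The polynomial is homogeneous of degree $d$, so setting $s=1$ gives $f\in\mathcal P$. The construction is complete.

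For the converse, suppose that $T\le cm^{n+1}$ and $k\le n+2$. We will find a nonnegative integrand with positive integral on which every exact sample returns zero. Let

$$V=\{q:\ \deg q\le n+1,\ \ q|_A=0,\ \ I(qp)=0\text{ whenever }\deg p\le n\}.$$

Homogenize these polynomials to degree $n+1$. Let $Y$ be their common zero set in complex projective $m$-space, and let $e=\dim Y$, with $e=-1$ if $Y$ is empty. Some $e+1$ homogeneous coordinates are algebraically independent on the cone over $Y$. No nonzero form in those coordinates belongs to $V$, and so

$$\binom{e+n+1}{n+1}\le\operatorname{codim}V\le T+\binom{m+n}{n}.$$

For small $c$ and large $m$, this gives $3e+2<m$. In particular $V\ne0$.

A basis of $V$ defines a map $\Phi$ from the complement of $Y$ to a projective space. Let $\Sigma$ be the union of the complex lines joining two distinct points of $Y$. The Zariski closure $Z$ of $\Phi(\Sigma\setminus Y)$ has dimension at most $2e+1$.

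A generic projective subspace of dimension $m-e-1$ misses $Y$. On that subspace $\Phi$ is given by forms of positive degree with no common zero, so it is a finite map. Its image has dimension $m-e-1>2e+1$. Hence $\Omega=\{x\notin Y:\Phi(x)\notin Z\}$ is a nonempty Zariski open set, and contains almost every point of $\mathbb R^m$. Fix a nonzero $q_0\in V$, and put

$$f=|q_0|^{2n/(n+1)}\,1_\Omega.$$

Then $\|f\|<\infty$, $I(f)>0$, and $f$ vanishes on $A$.

Consider an exact sample with $w_1f(x_1)\ne0$. For all $q\in V$,

$$\sum_iw_iq(x_i)p(x_i)=0\qquad(\deg p\le n).\tag{5}$$

For $q=q_0$ this relation is nontrivial. Products of at most $n$ affine functions separate any one of $n+1$ points from the others, so a nontrivial relation involves all of $n+2$ points. These points are collinear. Indeed, if $x_i$ were off the line through two others, one affine factor could remove both of them, and $n$ factors would isolate $x_i$.

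The relation on these points is unique up to a scalar. Thus every $q\in V$ agrees with a multiple of $q_0$ at $n+2$ points, and hence on their whole complex projective line. On this line, $\Phi$ is constant where it is defined, and every zero of $q_0$ lies in $Y$. Two distinct zeros would put the line in $\Sigma$, contradicting $x_1\in\Omega$.

It follows that $q_0$ is a multiple of $h^{n+1}$ on the line, for a real affine function $h$, possibly constant. All the $x_i$ lie in $\Omega$. The values $f(x_i)$ are therefore proportional to $h(x_i)^{2n}$, and so to $q_0(x_i)h(x_i)^{n-1}$. Equation (5) gives $Q(f)=0$. The same is true trivially when every $w_if(x_i)$ is zero. This contradicts unbiasedness, and establishes the exact count.

**Theorem 2** *A $(Cm^n,n+3)$ rule exists for every $m\ge2$. If $m\ge C$ and $T\le cm^{n+1}$, then no $(T,n+2)$ rule exists.*

## 4 Lower Bounds for Variance and Conditioning

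We next show that a sequence of levels is unavoidable, whatever the table. Let $Q$ be a $(T,k)$ rule with $k\ge2$. Let $r$ be $2$ or $\infty$, with conjugate exponent $r'$. For nonzero $a\in A$, put $\hat a=a/|a|$ and $\tilde u_a=u_a|a|^{2n}$. Define

$$U=E\|\tilde u\|_{r'},\qquad W_\pm=E\sum_iw_i^\pm|x_i|^{2n},$$

where $w_i^\pm$ are the positive and negative parts. These quantities will be finite in both applications. Unbiasedness for $|x|^{2n}1_{x\notin A}$ gives $W_+=W_-+1$.

Let $\phi(x)=x^{\otimes n}$. For a positive semidefinite matrix $B$ on $(\mathbb R^m)^{\otimes n}$, define

$$q_B(x)=\phi(x)^tB\phi(x),\qquad p_B(x)=\phi(x)^tB(1+B)^{-1}\phi(x),$$

$$\langle B\rangle=I(q_B)+\big\|(q_B(\hat a))_a\big\|_r.$$

Both $p_B$ and $q_B$ are forms of degree $2n$, and $0\le p_B\le\min(q_B,|x|^{2n})$. Since matrix inversion reverses the positive definite order, $p_B$ increases with $B$. The quantity $\langle B\rangle$ is subadditive. Our test functions are

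$$g_s(x)=\sup\{p_B(x):\langle B\rangle\le s\},\qquad s>0.$$

They are lower semicontinuous, homogeneous of degree $2n$, increasing in $s$, and between $0$ and $|x|^{2n}$.

For a unit vector $z$, put $\eta(z)=\langle\phi(z)\phi(z)^t\rangle$. Taking $B=s\phi(z)\phi(z)^t/\eta(z)$ gives $g_s(z)\ge s/(s+\eta(z))$. If $\eta$ is the average of $\eta(z)$ over the sphere, then

$$I(g_s)\ge1-\eta/s.\tag{6}$$

Now fix an exact sample. Choose $B_i$ with $\langle B_i\rangle\le s$, and put $B=\sum_iB_i$. Then $\langle B\rangle\le ks$, and exactness for $p_B$ gives

$$\begin{aligned}
\sum_iw_i^+p_{B_i}(x_i)&\le\sum_iw_i^+p_B(x_i)\\
&=\sum_iw_i^-p_B(x_i)+I(p_B)-\sum_au_ap_B(a)\\
&\le\sum_iw_i^-g_{ks}(x_i)+ks(1+\|\tilde u\|_{r'}).
\end{aligned}$$

Take the supremum over the $B_i$, subtract $\sum_iw_i^-g_s(x_i)$, and take expectations. Unbiasedness for $g_s1_{x\notin A}$ yields

$$I(g_s)\le E\sum_iw_i^-(g_{ks}-g_s)(x_i)+ks(1+U).$$

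We sum this inequality over $s=s_0k^j$, $0\le j<J$. The differences telescope, so (6) gives

$$J-2\eta/s_0\le W_-+2s_0k^J(1+U).$$

Optimizing $s_0$, we obtain for every integer $J\ge0$

$$W_++W_-\ge2J+1-8\sqrt{\eta\,k^J(1+U)}.\tag{7}$$

To bound $\eta$, use $E(z\cdot\hat a)^{2j}\le(2j/m)^j$ for uniform $z$. When $r=\infty$, also bound the maximum over $A$ by the $\ell^j$ norm with $j=\lceil\log2T\rceil$. Jensen's inequality then gives

$$\eta\le C\sqrt T\,m^{-n}\quad(r=2),\qquad 
\eta\le C\Big(\frac{\log2T}{m}\Big)^n\quad(r=\infty).\tag{8}$$

For the variance, take $r=2$ and suppose that $\Gamma=\Gamma(Q)$ is finite. Partition $\mathbb R^m$ into congruent dyadic cubes $K$, and let $f=\pm\omega$ with an independent random sign on each cube. Averaging $EQ(f)^2\le\Gamma^2+I(f)^2$ over the signs gives

$$E\sum_KQ(\omega1_K)^2\le\Gamma^2+\sum_KI(\omega1_K)^2.$$

As the cubes shrink, the last sum tends to zero and the points of each sample are separated. By Fatou's lemma,

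$$E\Big(\sum_au_a^2\omega(a)^2+\sum_iw_i^2\omega(x_i)^2\Big)\le\Gamma^2.$$

Hence $U\le\Gamma$ and $1\le W_++W_-\le\sqrt k\,\Gamma$. If $\eta\le1$, use $J=\lfloor\log(1/\eta)/\log k\rfloor$ in (7). Since $8\sqrt{1+\Gamma}\le12\sqrt k\,\Gamma$, we find $13\sqrt k\,\Gamma\ge\log(1/\eta)/\log k$. Combining this with $\sqrt k\,\Gamma\ge1$, (8) and Theorem 1 proves the next result.

**Theorem 3** *Every $(T,k)$ rule with $k\ge2$ satisfies*

$$\Gamma(Q)\ge\frac{c\,\log(2+m^{2n}/T)}{\sqrt k\,\log k}.$$

*For $k\ge2n+3$ and $T\ge Cm^n$, the ratio of $\Gamma(T,k)$ to $\log(2+m^{2n}/T)$ therefore lies between positive constants depending only on $n$ and $k$.*

For the condition number, take $r=\infty$ and suppose that $\Lambda(Q)$ is finite. Then $\Lambda(Q)\ge W_++W_-+U$. We still need to bound the contribution $U$ of the table.

Unbiasedness gives $Eu_a=0$, so $U=2E\sum_a\tilde u_a^+$. For a given sample, let $\Pi$ be the orthogonal projection onto the span of the $\phi(x_i)$. The form $|x|^{2n}-|\Pi\phi(x)|^2$ vanishes at the new points and lies between $0$ and $|x|^{2n}$. Exactness gives

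$$\sum_a\tilde u_a^+\ge1-E_z|\Pi\phi(z)|^2,$$

with $z$ uniform on the sphere.

Split $\phi=\phi'+\phi''$, where $\phi'$ retains the entries with $n$ distinct indices. Then $E_z|\phi''|^2\le\binom n2E_z\sum_jz_j^4\le C/m$. The nonzero part of $E_z\phi'\phi'^t$ consists of diagonal blocks of size $n!$ with entries at most $m^{-n}$, so its norm is at most $n!\,m^{-n}$. Since $\Pi$ has rank at most $k$, we obtain

$$U\ge2-C(km^{-n}+m^{-1}).$$

If $U>2J+3$, then $\Lambda(Q)>2J+3$. Otherwise we add the last inequality to (7) and use (8). In either case we reach the following bound.

**Proposition 1** *For every $(T,k)$ rule with $k\ge2$, and every integer $J\ge0$,*

$$\Lambda(Q)\ge2J+3-C\sqrt{(J+1)k^J\Big(\frac{\log2T}{m}\Big)^n}-C\Big(\frac{k}{m^n}+\frac1m\Big).$$

## 5 Spherical-Radial Rules with Optimal Conditioning

We now construct rules that attain the constant in Proposition 1. They consist of an almost positive stored rule and a telescoping sum of $L$ differences of almost positive rules. The thinning step uses orthogonal arrays, as in Victoir (2004) and Kuperberg (2006). Fix an integer $M\ge n$, and let $C_M$ denote constants depending only on $n$ and $M$.

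Let $K^+$ be the uniform probability measure on $\{\pm M^{-1/2}\}^M$. Then

$$\int(t\cdot y)^{2n}dK^+(y)=M^{-n}\sum_{|\beta|=n}\binom{2n}{2\beta}t^{2\beta}.$$

At most $CM^{n-1}$ multi-indices $\beta$ have an entry greater than one. We remove their terms using the polarization identity

$$t_{i_1}\cdots t_{i_{2n}}=\frac1{(2n)!}E\Big[\epsilon_1\cdots\epsilon_{2n}\Big(\sum_j\epsilon_jt_{i_j}\Big)^{2n}\Big],$$

where the $\epsilon_j$ are independent signs. This gives a finitely supported measure $K=K^+-K'$, where $K'$ has total variation at most $C/M$ and is supported in $\|y\|_1\le2n$. It satisfies

$$\int(t\cdot y)^{2n}dK(y)=\kappa\binom Mn^{-1}\sum_{|\Theta|=n}\prod_{i\in\Theta}t_i^2,\qquad 
\kappa=\frac{(2n)!}{(2M)^n}\binom Mn\ge c.\tag{9}$$

For unit vectors $z_i$, let $K[z_1,\dots,z_M]$ be the image of $K$ under $y\mapsto\sum_iy_iz_i$.

Suppose that $m^{1/L}\ge2M$. Let $m'$ be the power of two in $[m,2m)$. Write $m'=r_1\cdots r_L$, using powers of two whose exponents differ by at most one. Then $M\le r_\ell\le4m^{1/L}$. Index the coordinates of $\mathbb R^{m'}$ by $\mathbb F_{r_1}\times\cdots\times\mathbb F_{r_L}$. A block at level $\ell$ is now specified by its last $L-\ell$ indices.

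Let $h^\ell=(h_1^\ell,\dots,h_M^\ell)$ be the values of a uniformly random polynomial of degree less than $n$ at $M$ fixed distinct elements of $\mathbb F_{r_\ell}$. This vector has $r_\ell^n$ possible values, and any $n$ of its entries are independent and uniform. Take $h^1,\dots,h^L$ independent. Given these, choose the $z_i$ independently, with $z_i$ uniform on the unit sphere of the block $(h_i^{\ell+1},\dots,h_i^L)$. Put

$$G_\ell=EK[z_1,\dots,z_M].$$

Any $n$ of the $z_i$ are independent, each with covariance matrix $1/m'$ times the identity. By (9),

$$\int(\xi\cdot x)^{2n}dG_\ell=\kappa(|\xi|^2/m')^n.\tag{10}$$

Powers of linear forms span the forms of degree $2n$, so all the $G_\ell$ agree on those forms. The measure $G_0$ has at most $C_Mm^n$ points, and $G_L$ is spherically symmetric.

To sample $G_\ell-G_{\ell-1}$, we need two random orthonormal families $(y_j)$ and $(z_j)$, $j\in\mathbb F_{r_\ell}$, with the same span inside a level $\ell$ block. Each $y_j$ must be uniform on the sphere of the $j$th sub-block, and each $z_j$ uniform on the sphere of the whole block.

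A butterfly construction (compare Genz, 2000) supplies them. For one sub-block, take $z=y$. To join two halves of equal size, take independent families for the halves and keep their $y$ vectors. Let $a,b$ be the lengths of the two halves of an independent uniform unit vector, and replace each pair $z'_j,z''_j$ by

$$az'_j+bz''_j,\qquad bz'_j-az''_j.\tag{11}$$

This preserves orthonormality and the span. Both vectors are uniform, because $(a,b)$ is exchangeable.

Given $h^{\ell+1},\dots,h^L$, generate such families $(y_{i,j})$ and $(z_{i,j})$ independently for each $i$, in the block $(h_i^{\ell+1},\dots,h_i^L)$. Summing over the possible values $h$ of $h^\ell$, define

$$N_\ell=r_\ell^{-n}\sum_h\Big(K[z_{1,h_1},\dots,z_{M,h_M}]-K[y_{1,h_1},\dots,y_{M,h_M}]\Big).$$

The two halves of $N_\ell$ have expectations $G_\ell$ and $G_{\ell-1}$, and together they have at most $C_Mm^{n/L}$ points. For $|\Theta|=n$,

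$$r_\ell^{-n}\sum_h\prod_{i\in\Theta}(\xi\cdot z_{i,h_i})^2=\prod_{i\in\Theta}\Big(\frac1{r_\ell}\sum_j(\xi\cdot z_{i,j})^2\Big).$$

The right side depends only on the spans. By (9), $N_\ell$ therefore annihilates all forms of degree $2n$. With $\ell$ uniform on $\{1,\dots,L\}$, the measure $G_0+LN_\ell$ has expectation $G_L$ and always agrees with $G_L$ on these forms.

We finally attach a radial rule. A probability measure on $(0,\infty)$, together with $n$ integrable functions, can be represented as a mixture of probability measures that have at most $n+1$ atoms and the same $n$ integrals (Winkler, 1988). Apply this to the law of $|x|$ and the functions $t^2,\dots,t^{2n}$. Let $R$ be the resulting random measure, independent of the previous choices, and fix one realization $R_0$.

Let $P$ project $\mathbb R^{m'}$ onto its first $m$ coordinates, and put $\gamma=\int|Px|^{2n}dG_L$. Comparing (10) with Normal moments gives

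$$\gamma\ge\frac{\kappa\,(m/m')^n}{(2n-1)!!}\ge c.$$

Form $Q$ by replacing every term $u\delta_x$ of $G_0+LN_\ell$ with

$$\frac{u|Px|^{2n}}{\gamma}\int S_{t,\,Px/|Px|}\,R(dt),\tag{12}$$

omitting terms with $Px=0$. Use $R_0$ in place of $R$ for the terms of $G_0$ and of the $y$ half of $N_1$.

If $p\in\mathcal P$ has homogeneous parts $p_j$, the measure (12) assigns it the value

$$\frac u\gamma\sum_{j=0}^nI(|\cdot|^{2j})\,|Px|^{2n-2j}p_{2j}(Px).$$

This is a form of degree $2n$ in $x$, and is the same for every realization of $R$. Under $\gamma^{-1}|Px|^{2n}dG_L$, the direction of $Px$ has the uniform probability distribution. Hence $Q(p)=I(p)$. In $EQ$, the terms using $R_0$ cancel and the others telescope to $G_L$, so $EQ=I$.

The table comes from $G_0$ and has at most $C_Mm^n$ points. For each of $G_0$ and the two halves of $N_\ell$, the expected integral of $|Px|^{2n}$ against the absolute measure is at most $\gamma+C/M$. This follows from $|K|\le K+2|K'|$ and the bounds on $K'$. The radial rules are positive and have the correct even moments, so

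$$\Lambda\big(C_Mm^n,\ C_Mm^{n/L}\big)\le(1+C/M)(2L+1)\qquad(m^{1/L}\ge2M).\tag{13}$$

Now let $T/m^n\to\infty$ and $\log T=m^{o(1)}$. If $k=m^{\alpha+o(1)}$, with $0<\alpha<n$ and $n/\alpha$ not an integer, take $L=\lceil n/\alpha\rceil$ in (13) and $J=L-1$ in Proposition 1. Then $n/L<\alpha$ and $J\alpha<n$. Thus (13) applies for large $m$, and the error terms in Proposition 1 tend to zero.

If instead $k\to\infty$ and $k=m^{o(1)}$, take

$$L=\Big\lceil\frac{n\log m}{\log(k/C_M)}\Big\rceil,\qquad J=\Big\lfloor(1-\epsilon)\frac{n\log m}{\log k}\Big\rfloor.$$

Here $m^{1/L}\to\infty$, and the error terms again tend to zero. Letting $m\to\infty$, and then $M\to\infty$ and $\epsilon\to0$, gives matching bounds.

**Theorem 4** *Let $m\to\infty$, with $T/m^n\to\infty$ and $\log T=m^{o(1)}$.*

*(a) If $k=m^{\alpha+o(1)}$, where $0<\alpha<n$ and $n/\alpha$ is not an integer, then*

$$\Lambda(T,k)\longrightarrow1+2\lceil n/\alpha\rceil.$$

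*(b) If $k\to\infty$ and $k=m^{o(1)}$, then*

$$\Lambda(T,k)\sim\frac{2n\log m}{\log k}.$$

## 6 Implementation Details and an Algorithm

For degree three, allowing eight new points gives a particularly simple rule. We state it for the unscaled standard Normal density and $m=2^L$. Put

$$H(z,\rho)=\frac{m}{2\rho^2}\big(f(\rho z)+f(-\rho z)-2f(0)\big).$$

The degree three radial rule of Genz and Monahan gives $I(f)=f(0)+EH(z,\rho)$, for uniform $z$ and independent $\rho\sim\mathrm{Chi}(m+2)$.

**Degree Three Algorithm with Stored Values**

1. **Input** $f$, $m=2^L$ and the number of samples.
2. Compute $F=f(0)+m^{-1}\sum_jH(e_j,\sqrt m)$.
3. For each sample:
   (a) Choose $\ell$ uniformly from $\{1,\dots,L\}$, and then choose uniformly one of the consecutive blocks of size $2^\ell$.
   (b) Generate a uniform unit vector $z$ in this block. Write $z=ay+by'$, where $a,b>0$ and $y,y'$ are unit vectors in its two halves. Set $z'=by-ay'$.
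   (c) If $\ell=L$, generate $\rho\sim\mathrm{Chi}(m+2)$. Otherwise set $\rho=\sqrt m$.
   (d) Record
   $$F+\frac L2\Big(H(z,\rho)+H(z',\rho)-H(y,\sqrt m)-H(y',\sqrt m)\Big).$$
4. **Output** the sample mean and its standard error.

For a cubic, $H(z,\rho)=\frac m2z^t\nabla^2f(0)z$. The correction vanishes because $(z,z')$ and $(y,y')$ are orthonormal bases of the same plane. For general $f$, the expected corrections telescope to $I(f)-F$. Generating a sample takes $O(m)$ operations, apart from evaluating $f$.

The rules of Section 2 favor the coordinate axes. This dependence can be removed by replacing $f(x)$ with $f(Ox)$, for one uniformly random orthogonal matrix $O$ drawn before the table is computed. Given $O$, the samples remain independent, unbiased and exact. For $Q=F_0+N$, Minkowski's inequality and $\|N\|\le C\log m$ give

$$E\operatorname{Var}\big(Q(f\circ O)\mid O\big)\le C\log^2m\ \inf_{p\in\mathcal P}\ \sup_{t\ge0}\frac{E_z\,(f-p)(tz)^2}{(1+t^{2n})^2}.$$

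Thus mean square approximation on spheres can replace uniform approximation in the error bound.

## 7 Examples

The figures in this section are exact calculations. Table 1 gives the numbers of integrand values that suffice for 1000 independent samples when $m=100$. The stored rule $F_0$ uses $2m+1$ points for degree three and at most $8m^2+1$ for degree five.

**Table 1: Integrand Values for $m=100$**

| Degree | Rule | Stored | New per sample | Total for 1000 samples |
|---|---|---:|---:|---:|
| 3 | Genz–Monahan | 1 | 200 | 200,001 |
| 3 | Theorem 1 | 201 | 5 | 5,201 |
| 5 | Genz–Monahan | 1 | 20,604 | 20,604,001 |
| 5 | Theorem 1 | 80,001 | 7 | 87,001 |

These counts compare the cost of replication. Relative accuracy depends on the integrand. For the standard Normal density and $f=|x|^4/m^2$, the degree three Genz–Monahan rule has variance $2(m+2)/m^2$. The algorithm of Section 6 has variance $(L(2m+8)-4)/m^2$. At $m=1024$, its product of variance and new evaluations is about 25 times smaller.

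For $f=\sum_jx_j^4$, on the other hand, the stored rule gives $m^2$ while the integral is $3m$. The level $\ell=1$ alone shows that the unrotated algorithm has variance at least $(3L/32-1)m^4$. Integrands like this one are the reason for the initial rotation.

## 8 Concluding Remarks

For linear rules of fixed degree $2n+1$, almost all integrand values can be computed before sampling begins. With a suitable table of order $m^n$ and large $m$, exactly $n+3$ values must remain in the loop. With $2n+3$ values, the best worst-case standard deviation has order $\log m$, and this order persists for tables as large as $m^{2n-\epsilon}$. With a table of polynomial size, a bounded condition number requires $m^\alpha$ new values for some $\alpha>0$, and its least limiting value is a step function of $\alpha$.

We have not determined the order of $\Gamma(T,k)$ for $n+3\le k<2n+3$ or for growing $k$, nor the behavior of $\Lambda(T,k)$ at the jumps where $n/\alpha$ is an integer. The lower bounds concern rules of the form (1), and do not cover adaptive or nonlinear estimators.
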